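# Erasing an Object Is Easy, Cutting It Out Is Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Relevance maps are judged by how few input features must be kept to preserve a decision, or randomised to destroy it. We study both tasks for inputs that show an arbitrary object on $k$ of $d$ features, in front of a background drawn from the reference distribution. For an accurate classifier the object solves both tasks, yet their complexities are opposite. For every classifier with a sufficiently small constant false-positive rate, one pass over the features yields an ordering that destroys the decision after $(1+\gamma)k$ deletions. In contrast, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no efficient method can be relied on to preserve the decision with $(1-\gamma)d$ features. This holds on almost all backgrounds, for $k\le d^\alpha$, and for ReLU networks with error rates $2^{-d^{\Omega(1)}}$. The constants $\alpha,\gamma>0$ are arbitrary. In the hard instances, the input is a zero-knowledge proof and the network is its verifier.

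## 1. Introduction

A relevance map ranks the input features of a classifier by their importance for one decision. Such a ranking is commonly tested by keeping or removing its top features and recording the classifier score (Samek et al., 2017; Fong & Vedaldi, 2017; Bharti et al., 2024).

Macdonald et al. (2020) cast these tests as the *productive* and *destructive* formulations of a rate-distortion problem. They proved that the productive rate of a ReLU network is NP-hard to approximate within $d^{1-\alpha}$, and concluded that efficient methods have no provable advantage over a random ordering. They left open whether restrictions that reflect the training data could restore guarantees.

We examine the restriction that most illustrations of relevance maps suggest. The input shows a small object on an irrelevant background, and the classifier distinguishes such inputs from pure background. A short explanation then exists, and two questions arise.

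> *Q1:* Can we efficiently destroy the decision by randomising about as many features as the object has?

> *Q2:* Can we efficiently preserve the decision by keeping about as many features as the object has?

We obtain opposite answers.

> The answer to *Q1* is yes, for every classifier and with a factor arbitrarily close to one. The answer to *Q2* is no, even if we may keep 99% of the input, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

Earlier hardness results concern worst-case inputs (Barceló et al., 2020; Wäldchen et al., 2021; Arenas et al., 2022; Bassan et al., 2026). Padding those inputs with background does not answer *Q2*, since one could simply return all the unpadded features.

Earlier guarantees restrict the classifier or change the task. Blanc et al. (2021) explain most uniformly random inputs with a size polynomial in the average certificate complexity. This includes the certificates for the *absence* of an object, which can have size $\Omega(d)$. Teneggi et al. (2023) assume that the classifier fires exactly when an important feature is retained. Bassan et al. (2026) obtain approximations for global explanations. To our knowledge, neither answer above was known.

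**Notation** We write $[d]=\{1,\dots,d\}$ and $S^c=[d]\setminus S$. The restriction of $\mathbf x$ to $S$ is $\mathbf x_S$, and $\mathcal U$ denotes a uniform distribution. An ordering is a permutation $\pi$ of $[d]$, whose top $m$ features are $\pi([m])$.

## 2. From Worst-Case Inputs to Scenes

Let $\Phi\colon[0,1]^d\to[0,1]$ be measurable and let $\mathcal V=\mathcal V_1\otimes\dots\otimes\mathcal V_d$ be a product distribution. Given $\mathbf x$ and $S\subseteq[d]$, let $\mathbf y$ agree with $\mathbf x$ on $S$ and with a fresh sample from $\mathcal V$ elsewhere. The score and the distortion of $S$ are

$$v(S)=\mathbb E\,\Phi(\mathbf y),\qquad D(S)=\tfrac12\,\mathbb E\big(\Phi(\mathbf x)-\Phi(\mathbf y)\big)^2 .$$

Following Macdonald et al. (2020), the rate-distortion function is $R(\epsilon)=\min\{|S|:D(S)\le\epsilon\}$. An ordering has the productive and destructive rates

$$R_\pi(\epsilon)=\min\{m: D(\pi([m]))\le\epsilon\},\qquad R^-_\pi(\epsilon)=\min\{m: D(\pi([m])^c)\ge\epsilon\}.$$

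**Definition 2.1.** An *object* is a pair $(T,\mathbf a)$ with $T\subseteq[d]$ and $\mathbf a\in[0,1]^T$. Its size is $|T|$. Its *scene* is the random input with $\mathbf x_T=\mathbf a$ and $\mathbf x_{T^c}=\mathbf z_{T^c}$, where $\mathbf z\sim\mathcal V$ is the *background*. We say that $\Phi$ *detects the object with error* $\eta$ if $v(\emptyset)\le\eta$ and $v(T)\ge1-\eta$.

Here $v(\emptyset)=\mathbb E\,\Phi(\mathbf z)$ and $v(T)=\mathbb E\,\Phi(\mathbf x)$ are the false-positive and true-positive rates. Nothing is assumed about the response to partial objects or unusual backgrounds. Algorithms are never told $T$, and their success probabilities refer to the background and their own randomness.

The object is a valid explanation in both senses, because $v(T)\ge1-\eta$ and $\mathbb E\,v(T^c)=v(\emptyset)\le\eta$. We state our results for scores. They translate to distortions through

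$$\tfrac12\big(\Phi(\mathbf x)-v(S)\big)^2\le D(S)\le\tfrac12\big(2-\Phi(\mathbf x)-v(S)\big),\tag{1}$$

since $\Phi(\mathbf x)\ge1-\sqrt\eta$ with probability at least $1-\sqrt\eta$ by Markov's inequality.

## 3. An Ordering for the Destructive Formulation

**Theorem 3.1.** *Let $\beta,\gamma,\delta\in(0,1)$ and $\eta=\beta\,(\delta/4e)^{1+1/\gamma}$. There is an algorithm that, given $k\ge1$, $\mathbf x$, and samples from $\mathcal V$, evaluates $\Phi$ at $\mathcal O(dk^2\eta^{-1}\log(2d/\delta))$ points and returns an ordering $\pi$ with the following property. For every $\Phi$ with $v(\emptyset)\le\eta$ and the scene of every object of size at most $k$, with probability at least $1-\delta$,*

$$v(\pi([m])^c)\le\beta\qquad\text{for all } m\ge(1+\gamma)k .$$

The required false-positive rate depends on neither $d$ nor $k$.

The algorithm starts from the fully obfuscated input and reveals features one at a time. It rejects each feature that would raise the score by more than a fixed factor. A background feature has the same distribution as the noise it replaces, so it cannot raise the score in expectation. Every rejection of a background feature must therefore be paid for by an accepted object feature.

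Thresholding conditional expectations is the method of the tampering attacks of Mahloujifar & Mahmoody (2019), and the multiplicative threshold is due to Etesami et al. (2020). These attacks overwrite on the order of $\sqrt d$ coordinates with chosen values. We only obfuscate, and our potential charges the cost to the object, which removes the dimension.

*Proof of Theorem 3.1.* Set $g(S)=v(S)+\eta$ and $\lambda=\ln(4e/\delta)/(\gamma k)$. We estimate $g(S)$ by the average $\hat g(S)$ of $\Phi+\eta$ over $\lceil384k^2\eta^{-1}\ln(4(d+1)/\delta)\rceil$ fresh obfuscations.

Start with $U_0=B_0=\emptyset$. For $i=1,\dots,d$, test whether

$$\hat g(U_{i-1}\cup\{i\})>e^{\lambda+1/(2k)}\,\hat g(U_{i-1}).$$

If so, add $i$ to the rejected set $B$. Otherwise add it to the accepted set $U$. Call the resulting sets $B_i$ and $U_i$. The ordering lists $B_d$ first, followed by $U_d$ in decreasing order. Estimates are reused, so $d+1$ of them suffice.

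By the multiplicative Chernoff bound, all estimates satisfy $|\ln\hat g-\ln g|\le1/(4k)$ with probability at least $1-\delta/2$. For the analysis, replace any estimate violating this bound by the true value. This changes the run with probability at most $\delta/2$.

Define

$$P_i=g(U_i)\,e^{\lambda|B_i|},\qquad q_i=\frac{g(U_{i-1}\cup\{i\})}{g(U_{i-1})}.$$

If $i$ is rejected, then $P_i/P_{i-1}=e^\lambda<q_i$. If $i$ is accepted, then $P_i/P_{i-1}=q_i\le e^{\lambda+1/k}$. In both cases

$$P_i/P_{i-1}\le\min\{q_i,\;e^{\lambda+1/k}\}.\tag{2}$$

Let $\mathcal F_i$ be generated by $x_1,\dots,x_i$ and the samples drawn up to step $i$. For $i\notin T$, the feature $x_i$ has law $\mathcal V_i$ and is independent of $\mathcal F_{i-1}$. Hence $\mathbb E[q_i\mid\mathcal F_{i-1}]=1$. Using the first bound in (2) for $i\notin T$ and the second for $i\in T$, we find that

$$P_i\,e^{-(\lambda+1/k)\,|T\cap[i]|}$$

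is a nonnegative supermartingale with initial value at most $2\eta$. By Ville's maximal inequality, with probability at least $1-\delta/2$ all $i$ satisfy

$$g(U_i)\,e^{\lambda|B_i|}\le\frac{4\eta}{\delta}\,e^{\lambda k+1}=\eta\,e^{\lambda(1+\gamma)k}=\beta .$$

Thus $v(U_i)\le\beta$ for all $i$. Since $g\ge\eta$, we also get $|B_d|\le(1+\gamma)k$. Finally, for $m\ge|B_d|$ the set $\pi([m])^c$ is one of the sets $U_i$. □

By (1), the theorem gives $R^-_\pi(\epsilon)\le\lceil(1+\gamma)k\rceil$ for all $\epsilon\le\frac12(\Phi(\mathbf x)-\beta)^2$, provided $\Phi(\mathbf x)\ge\beta$.

The factor cannot be lowered below one. Let $\mathcal V$ be uniform, let $\mathbf a=\mathbf 1$ with $|T|=k$, and let $\Phi$ fire when some feature in $T$ exceeds $1-\eta/k$. Then all of $T$ must be deleted. A random ordering needs more than $d/2$ deletions on average to do so.

The proof applies to features with values in any measurable space. They may, for instance, be image patches or training examples, of which all but $k$ are independent clean samples.

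## 4. Computational Complexity of the Productive Formulation

### 4.1. Neural Network Functions

Networks are given explicitly, with rational weights and activation $\varrho(u)=\max\{0,u\}$. The map $1-\varrho(u+u'-1)$ sends $[0,1]^2$ to $[0,1]$ and interpolates NAND. Hence every Boolean circuit is interpolated by a $[0,1]$-valued network of polynomial size. Algorithms read polynomially many binary digits of each feature. Truncation and finite-precision sampling cause exponentially small errors, which we suppress.

### 4.2. Preserving the Decision

**Theorem 4.1.** *Let $\mathcal V=\mathcal U([0,1]^d)$, let $\alpha,\gamma\in(0,1)$, and assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$. There is $c=c(\alpha)>0$ such that the following holds for every randomised polynomial time algorithm mapping $(\Phi,\mathbf x)$ to an ordering $\pi$. For arbitrarily large $d$, there are a ReLU network $\Phi$ of size polynomial in $d$ and an object of size at most $d^\alpha$, detected with error $2^{-d^c}$, such that on its scene, with probability at least $1-\gamma$,*

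$$v(\pi([m]))<\gamma\qquad\text{for all } m\le(1-\gamma)d .$$

Every set is a prefix of some ordering, so the theorem also covers algorithms that return a set. We reduce from the following NP-complete problem (Fraenkel & Yesha, 1979), padded to have equally many variables and equations.

**Definition 4.2.** The problem QUADRATIC-EQUATIONS is the following.

GIVEN: A linear map $\Lambda\colon\mathbb F_2^{n\times n}\to\mathbb F_2^n$ and a vector $b\in\mathbb F_2^n$.

DECIDE: Is there $s\in\mathbb F_2^n$ with $\Lambda(ss^\top)=b$?

The object will encode a proof of solvability, split into $N$ *views*. A false proof is always exposed by one or two views, but any $N-1$ views can be produced without a solution. The background makes a few views unreadable, and the network checks the others. Scenes can therefore be simulated without knowing a solution. An explanation, however, must survive a new background, which hides different views.

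The difficulty is that the explainer controls a $1-\gamma$ fraction of the new background and could use it to hide a false view again. To prevent this, the network tolerates an unreadable view only if its noise level lies in a narrow window. The *largest* of $N$ noise levels concentrates in such a window. No *single* noise level can be steered into it while $\gamma d$ features remain random.

The views follow the construction of zero-knowledge proofs from multiparty computation by Ishai et al. (2007). They are encoded by the coset coding of Ozarow & Wyner (1984). Zero-knowledge proofs sent over an erasure channel are due to Garg et al. (2015), and partially controlled noise was studied by Damgård et al. (1999).

**Views** The view with index $j\in[N]$ consists of a vector $s_j\in\mathbb F_2^n$, matrices $X_{ji},Y_{ij}\in\mathbb F_2^{n\times n}$ for all $i\ne j$, and a list $(b^j_1,\dots,b^j_N)$ of vectors in $\mathbb F_2^n$. Each view $j$ is subject to the checks

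$$\sum_{i}b^j_i=b,\qquad b^j_j=\Lambda\Big(s_js_j^\top+\sum_{i\ne j}(X_{ji}+Y_{ij})\Big).\tag{3}$$

Each ordered pair of views $i\neq j$ is subject to the checks

$$(b^i_1,\dots,b^i_N)=(b^j_1,\dots,b^j_N),\qquad X_{ij}+Y_{ij}=s_is_j^\top.\tag{4}$$

**Parameters** Decreasing $\gamma$ strengthens the theorem, so we take $\gamma$ rational. Throughout, $n$ is sufficiently large in terms of $\alpha$ and $\gamma$. Set

$$\ell=n^3,\quad M=n^{19},\quad\rho=n^{-11},\quad\mu=M\rho=n^8,\quad\sigma=n^4,\quad w=\lfloor\gamma\sigma/20\rfloor .$$

Let $N$ and $t$ be integers within distance one of $\sqrt n\,\ln^3n$ and $\mu+\sigma\sqrt{\ln n}$, respectively. A view fits into $\ell$ bits, and unused bits are ignored. Put

$$k=nNM,\qquad C=\lceil1/\alpha\rceil\ge2,\qquad d=k^C,\qquad\eta_n=e\sqrt d\,e^{-n/8}+2^{-n}.$$

Then $n^{20}\le k\le n^{21}$ and $k\le d^\alpha$. With $c=1/(42C)$ we have $\eta_n\le2^{-\sqrt n}\le2^{-d^c}$. Finally, draw $G\in\mathbb F_2^{t\times M}$ and $H\in\mathbb F_2^{\ell\times M}$ uniformly, and let $J$ be $G$ stacked on $H$.

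**The classifier** There are $n$ *rounds*, each round has $N$ *blocks*, and each block has $M$ *slots*. Each of the $k$ slots owns two *marks*, labelled $0$ and $1$. A mark is a closed interval of length $\rho/d$, with a *margin* of width $2^{-n}/(4kd)$ on either side. All marks and margins are placed disjointly in $[0,1]$.

A mark *occurs* in an input if some feature lies in it. A slot is *empty*, *readable* or *double* if zero, one or two of its marks occur. A readable slot displays the label of the mark that occurs. Let $E$ be the set of double slots of a block. The block is

- *excused* if it has no empty slot and $t-w\le|E|\le t+w$;
- *open* if it has no empty slot, $|E|<t-w$, and exactly one $u\in\ker G$ agrees with its readable slots, in which case its view is $Hu$;
- *void* otherwise.

A round *passes* if none of its blocks is void and all checks (3) and (4) involving only open blocks hold. The classifier outputs $1$ if at least $n/2$ rounds pass, and $0$ otherwise.

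This rule is a polynomial time function of the $2k$ occurrence bits. For each mark, four ReLUs form a trapezoid $\psi$ that equals one on the mark and vanishes beyond its margins. The occurrence bit is computed by $1-\varrho(1-\sum_i\psi(y_i))$. We thus construct, in polynomial time, a network $\Phi$ that agrees with the rule whenever no feature lies in a margin.

The proof rests on four lemmas, which are proved in the supplementary material.

**Lemma 4.3.** *If $N$ views pass all checks, then the instance is solvable. Conversely, every solution yields a distribution of* honest views *that pass all checks. For each $h\in[N]$, the honest views other than the $h$-th can be sampled jointly in polynomial time from $(\Lambda,b)$ alone.*

Suppose the instance is solvable and $J$ has full row rank. A random *honest object* is obtained as follows. Draw honest views independently for each round. For each block, choose $u$ uniformly subject to $Gu=0$ and $Hu$ being its view. For each slot $i$ of the block, create one feature with a uniform value in the mark labelled $u_i$. Place these $k$ features at uniformly random distinct positions.

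**Lemma 4.4.** *For a solvable instance, there is a set of* good *pairs $(G,H)$ of probability $1-o(1)$ for which $J$ has full row rank and $\Phi$ detects every honest object with error $\eta_n$.*

**Lemma 4.5.** *For an unsolvable instance, any $(G,H)$, and any $\mathbf x$ without features in margins, every set $S$ with $|S|\le(1-\gamma)d$ satisfies $v(S)\le\eta_n$.*

**Lemma 4.6.** *There is a polynomial time sampler that, given only $(\Lambda,b)$, either aborts or outputs $(G,H,\mathbf x)$ with no feature of $\mathbf x$ in a margin. For a solvable instance, its output is within total variation distance $o(1)$ of a uniformly random good pair together with the scene of a random honest object.*

*Proof of Theorem 4.1.* Suppose that some algorithm violates the theorem. Then for all large $d$ and all networks and objects as in the statement, it produces with probability greater than $\gamma$ a prefix of length at most $(1-\gamma)d$ and score at least $\gamma$.

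Given $(\Lambda,b)$, run the sampler of Lemma 4.6 and reject if it aborts. Otherwise build $\Phi$ and run the algorithm on $(\Phi,\mathbf x)$. By sampling, estimate the scores of all prefixes of length at most $(1-\gamma)d$ within $\gamma/4$, with total failure probability at most $2^{-n}$. Accept if some estimate is at least $\gamma/2$.

If the instance is solvable, Lemma 4.4 shows that the algorithm's guarantee applies to every good pair and every honest object. By Lemma 4.6, we accept with probability at least $\gamma-o(1)$.

If the instance is unsolvable, Lemma 4.5 bounds all these scores by $\eta_n<\gamma/4$. We then accept with probability at most $2^{-n}$.

A constant number of repetitions places QUADRATIC-EQUATIONS in $\mathsf{BPP}$, contradicting the assumption. □

Fix $0<\epsilon<\frac12(1-\gamma)^2$. By (1), the hard scenes satisfy

$$R(\epsilon)\le d^\alpha\qquad\text{and}\qquad R_\pi(\epsilon)>(1-\gamma)d$$

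with probability at least $1-\gamma-o(1)$. Every ordering has rate at most $d$, so the algorithm gains less than $\gamma d$ over a random one. Theorem 3.1 applies to these same networks and scenes.

## 5. Comparison Tests

Synthetic benchmarks for relevance maps plant a known pattern and check whether a method can match it. Our theorems show that the choice of test determines whether this can be demanded in general. The next result shows how little structure the deletion test requires. For binary features, the accuracy assumption can be dropped at a cost of order $\sqrt d$. The case $k=0$ is close to the fail-stop attacks on coin tossing of Cleve & Impagliazzo (1993) and Aspnes (1998).

**Proposition 5.1.** *Let $\mathcal V=\mathcal U(\{0,1\}^d)$, $\beta,\delta\in(0,1)$, $k\ge0$, and $K=k+\sqrt{2d\ln(2/\delta)}$. For every $\Phi$ and the scene of every object of size at most $k$, we can compute with $\mathrm{poly}(d,1/\beta,\log(1/\delta))$ evaluations of $\Phi$ an ordering such that, with probability at least $1-\delta$,*

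$$v(\pi([m])^c)\le v(\emptyset)+\beta\qquad\text{for all }m\ge6K/\beta .$$

*Proof.* Run the pass of Section 3 with an additive threshold. Set $\tau=\beta/(3K)$, estimate $\Delta_i=v(U_{i-1}\cup\{i\})-v(U_{i-1})$ within $\tau$, and reject $i$ if the estimate exceeds $2\tau$. As before, we may assume accurate estimates at a cost of $\delta/2$ in probability.

Step $i$ increases $v(U)+\tau|B|$ by at most $\min\{\Delta_i,3\tau\}$, hence by at most $\Delta_i$ clipped to $[-3\tau,3\tau]$. For $i\notin T$, the variable $\Delta_i$ is conditionally symmetric, so its clipped version has conditional mean zero. The maximal Azuma inequality gives, with probability at least $1-\delta/2$,

$$v(U_i)+\tau|B_i|\le v(\emptyset)+3\tau K=v(\emptyset)+\beta\qquad\text{for all }i.$$

In particular $|B_d|\le2/\tau=6K/\beta$. □

The features can be processed in any order fixed in advance. Hence any input-independent ordering passes the deletion test, in the above sense, once $\mathcal O(k+\sqrt d)$ features are moved to its front.

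## 6. Conclusion

For objects on independent backgrounds, the two formulations of relevance lie at opposite extremes. The destructive one admits a guarantee for all classifiers with few false positives. The productive one admits essentially none, even for almost perfect networks and typical inputs.

Three limitations remain. Theorem 3.1 competes with the object and not with the smallest destructive set, and the deleted features need not belong to the object. It also needs the background to follow the product reference distribution. Finally, the networks in Theorem 4.1 have a tiny but positive error, and we leave open whether the productive task stays hard when the object is an exact implicant.

# Supplementary Material

## A. Proof of Lemma 4.3

Suppose all checks hold, and put $s=\sum_js_j$. By (4) the lists coincide. Summing the second equation of (3) over $j$ gives

$$b=\Lambda\Big(\sum_js_js_j^\top+\sum_{i\ne j}(X_{ij}+Y_{ij})\Big)=\Lambda(ss^\top).$$

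Conversely, let $s$ be a solution. Choose $s_1,\dots,s_N$ uniformly with sum $s$. Choose all $X_{ij}$ independently and uniformly, and set $Y_{ij}=X_{ij}+s_is_j^\top$. Give every view the same list, whose $j$-th entry is defined by the second equation of (3). The computation above shows that the entries sum to $b$, so all checks hold.

Now fix $h$. The vectors $s_j$ with $j\ne h$ are independent and uniform. Conditionally on all $N$ vectors, so are the matrices $X_{ij}$ with $i\ne h$ together with the matrices $Y_{hj}$. These data determine $Y_{ij}$ for $i,j\ne h$, and hence all list entries except the $h$-th. That entry is determined by the sum being $b$. This samples all views other than the $h$-th without using $s$. □

## B. Proof of Lemma 4.4

### B.1. Poisson Comparison

We use a standard device (Mitzenmacher & Upfal, 2005). Suppose some features are fixed outside the margins and the remaining $f\ge1$ are uniform. In the *Poisson model*, the number of uniform features is instead Poisson with mean $f$. The numbers of them in the individual marks are then independent Poisson variables with mean $\rho f/d$. In particular, all blocks are independent.

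The true model is the Poisson model conditioned on an event of probability $e^{-f}f^f/f!\ge1/(e\sqrt d)$. Every event therefore satisfies

$$\mathbb P_{\mathrm{true}}\le e\sqrt d\;\mathbb P_{\mathrm{Poisson}}.\tag{5}$$

In the true model, some feature falls into a margin with probability at most $2^{-n}$. Hoeffding's inequality over the $n$ rounds and (5) now give the following statement.

> (∗) Fix $\mathbf x_S$. If each round passes with probability at most $1/4$ in the Poisson model, then $v(S)\le\eta_n$. If each passes with probability at least $3/4$, then $v(S)\ge1-\eta_n$.

### B.2. Noise Levels

Fix an honest object and consider the Poisson model with $f=d-k$. Each slot is double independently with probability $p=1-e^{-\rho(1-k/d)}$. The number $|E|$ of double slots in a block is thus binomial, with mean and variance both equal to $\mu+\mathcal O(n^{-3})$.

Let $Q$ be the standard Gaussian tail function. The Berry–Esseen theorem gives

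$$\mathbb P\big[|E|\ge\mu+\xi\sigma\big]=Q(\xi)+\mathcal O(n^{-4})$$

uniformly in $\xi$. Put $\theta=\sqrt{\ln n}$. Since $t+w\ge\mu+(\theta+\gamma/40)\sigma$ and $Q(\xi)\le e^{-\xi^2/2}$ for $\xi\ge0$,

$$N\,\mathbb P\big[|E|>t+w\big]=\mathcal O\big(e^{-\gamma\theta/40}\ln^3n\big)+o(1)=o(1).\tag{6}$$

Since $t+2\ell\le\mu+(\theta+3/n)\sigma$ and $Q(\theta+3/n)=(1+o(1))(2\pi n\ln n)^{-1/2}$,

$$N\,\mathbb P\big[|E|\ge t+2\ell\big]\ge\ln^2n .\tag{7}$$

### B.3. Accuracy

Write $G_E$ for the columns of $G$ indexed by $E$. Call $(G,H)$ *good* if $J$ has full row rank and, for $E$ distributed as in B.2,

$$\mathbb P_E\big[\,|E|<t-w\text{ and }G_E\text{ has dependent columns}\,\big]\le2^{-w/2}.$$

For fixed $E$ with $|E|<t-w$, the columns are dependent with probability at most $2^{|E|-t}\le2^{-w}$ over $G$. By Markov's inequality, the displayed condition fails with probability at most $2^{-w/2}$. The rank condition fails with probability at most $2^{t+\ell-M}$. Thus a pair is good with probability $1-o(1)$.

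Fix a good pair and an honest object, and take $S=T$. No slot is empty, and every readable slot displays the correct bit. A block can only be void if $|E|>t+w$, or if $|E|<t-w$ and $G_E$ has dependent columns. Open blocks carry their honest views, which pass all checks. By (6), a round fails in the Poisson model with probability at most $o(1)+N2^{-w/2}\le1/4$. So $v(T)\ge1-\eta_n$ by (∗).

For $S=\emptyset$, a round passes only if its first slot is nonempty. This has probability at most $2\rho\le1/4$, so $v(\emptyset)\le\eta_n$. □

## C. Proof of Lemma 4.5

Fix $\mathbf x_S$ and work in the Poisson model. Each mark receives a Poisson number of new features with mean $\rho'\in[\gamma\rho,\rho]$. We first show that every block is excused with probability at most $1/8$. There are three cases.

1. Some slot has no mark occurring in $\mathbf x_S$. This slot is nonempty with probability at most $2\rho$, which bounds the probability of being excused.

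2. More than $t+w$ slots have both marks occurring in $\mathbf x_S$. Then the block is never excused.

3. Otherwise, $M'\ge M-t-w\ge M/2$ slots have exactly one mark occurring in $\mathbf x_S$, and the rest have both. Then $|E|$ is a constant plus a binomial variable with $M'$ trials and success probability $1-e^{-\rho'}\in[\gamma\rho/2,1/2]$. Its variance is at least $\gamma\sigma^2/8$. By the Berry–Esseen theorem,

$$\mathbb P\big[t-w\le|E|\le t+w\big]\le\frac{2w}{\sqrt{2\pi\gamma\sigma^2/8}}+o(1)\le\frac{\sqrt\gamma}{5\sqrt\pi}+o(1)\le\frac18 .$$

Now consider one round. Its blocks are independent, so we may generate their outcomes in two stages. First draw each outcome conditionally on the block not being excused. Then, independently, replace each outcome by "excused" with the appropriate probability, which is at most $1/8$.

After the first stage, either some block is void or all $N$ blocks carry views. In the latter case some check fails, by Lemma 4.3 and unsolvability. In both cases the first stage determines a set of at most two blocks, one of which must be excused for the round to pass. This happens with probability at most $1/4$, and (∗) gives $v(S)\le\eta_n$. □

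## D. Proof of Lemma 4.6

We begin with two observations about the scene of a random honest object.

First, the scene can be generated from the numbers of features in the marks. Given these counts, the features in marks occupy uniformly random distinct positions and are uniform within their marks. All other features are uniform outside the marks.

Second, for each slot $i$ let $r_i$ and $r_i'$ count the background features in the object's mark and in the opposite mark. Their joint law is multinomial with $d-k$ trials and cell probabilities $\rho/d$. This law depends neither on the object nor on $(G,H)$, so the counts can be drawn before the object. The double slots are those with $r_i'\ge1$.

The sampler draws $(G,H)$ uniformly and draws all counts $(r_i,r_i')$. It aborts unless the following conditions hold.

1. Every slot satisfies $r_i+r_i'\le1$.
2. Every round has a block for which $J_E$ has full row rank.

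In each round, let $h$ be the first block as in condition 2. The sampler draws the other views by Lemma 4.3 and encodes them as for an honest object. This is possible because condition 2 implies that $J$ has full row rank. For block $h$ it uses uniform bits. It then computes the counts of all marks and generates $\mathbf x$ by the first observation. It aborts if a feature lands in a margin.

**Abort probability** Condition 1 fails with probability at most

$$k\binom d2\Big(\frac{2\rho}{d}\Big)^2\le2k\rho^2\le\frac2n .$$

By (5) and (7), the probability that some round has no block with $|E|\ge t+2\ell$ is at most $e\sqrt d\,n\,e^{-\ln^2n}=o(1)$. For the first such block in a round, $J_E$ is a uniform matrix with $t+\ell$ rows and at least $t+2\ell$ columns. It fails to have full row rank with probability at most $2^{-\ell}$. A union bound over the rounds shows that condition 2 fails with probability $o(1)$.

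**Distribution** Let the instance be solvable. Fix $(G,H)$ and counts $(r_i,r_i')$ satisfying both conditions. By condition 1, a double slot has exactly one feature in each mark, whichever bit the object chose. The scene therefore depends on the word $u$ of a block only through its entries outside $E$.

For block $h$, the matrix $J_E$ is surjective. Hence, for each view, every assignment of the entries outside $E$ extends to equally many words encoding that view. These entries are thus uniform, and independent of all views and all other words. By Lemma 4.3, the remaining words have their honest joint distribution.

So under both conditions the sampler reproduces the honest distribution exactly, up to the final margin test. An honest scene fails that test with probability at most $2^{-n}$. By Lemma 4.4, conditioning on $(G,H)$ being good changes the distribution by $o(1)$. □
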